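\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Sm}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Optimal Scaling of MCMC Beyond Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion limits are the usual basis for tuning random walk samplers in high dimensions. For product targets, Agrawal, Vats, {\L}atuszy\'nski and Roberts established such a limit when the acceptance probability is a regular function of the density ratio and obeys detailed balance. We prove a limit theorem for every measurable acceptance function that preserves the target and treats the coordinates symmetrically. The target may be any exchangeable distribution whose empirical measure converges to a density with finite Fisher information. In the limit, each coordinate is a Langevin diffusion run on the clock that counts accepted moves. We then optimize over the whole class. For product targets we determine all attainable speeds, and find that Metropolis-Hastings is not the fastest rule. There are exact, non-reversible acceptance functions, using the same Gaussian proposals, whose limit is $22\%$ faster. No member of the class does better, and the optimal acceptance rate is $0.270$.
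\end{abstract}

\section{Introduction}
\label{sec:intro}

An accept-reject Markov chain Monte Carlo (MCMC) algorithm is specified by a proposal kernel and an acceptance function. The theory of optimal scaling studies these choices as the dimension $d$ grows. Its first result, due to \cite{roberts1997}, concerns the Metropolis-Hastings (MH) rule with a smooth product target and Gaussian random walk proposals of variance of order $1/d$. Each coordinate then converges to a Langevin diffusion, whose speed is greatest when a fraction $0.234$ of the proposals is accepted.

Most later work keeps the MH rule and changes something else. \cite{durmus2017} and \cite{zanella2017} weaken the smoothness of the target, \cite{yang2020} allow dependent coordinates, and \cite{vogrinc2021} and \cite{dobson2026} find limiting acceptance rates for wide families of proposals. Several modifications of the rule have been analysed one at a time. These include multiple-try and delayed rejection schemes \citep{bedard2012,bedard2014}, pseudo-marginal MCMC \citep{sherlock2015} and delayed acceptance \citep{sherlock2021}.

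The closest work to ours is \cite{agrawal2023}, which treats a whole class of rules at once. Their acceptance functions have the form $g(\pi(y)/\pi(x))$, where $g(z)=zg(1/z)$ and $g(e^z)$ is Lipschitz. They point out that this leaves out the rules of \cite{mira2001}, \cite{banterle2019} and \cite{vats2022}. It also leaves out non-reversible rules. Such rules can reject less often on finite spaces \citep{suwa2010}, and \cite{bierkens2016} describes their general form. The optimality of MH \citep{peskun1973,tierney1998} is a statement about reversible chains and does not apply to them. We know of no earlier result that identifies the scaling limit of an arbitrary acceptance function, or the greatest speed that an acceptance function can reach.

We answer both questions for rules that do not depend on how the coordinates are labelled. No formula, continuity or reversibility is assumed, and the target need not be a product. The limit is always the Langevin diffusion, and the rule affects it only through the number of accepted moves. The limiting acceptance rate obeys an explicit upper bound. On product targets this bound is attained, and it strictly exceeds the MH rate at every proposal scale. Optimizing the scale gives an asymptotically optimal acceptance rate (AOAR) of $0.270$ and a speed $1.22$ times that of optimally tuned MH.

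Section~\ref{sec:class} defines the class and Section~\ref{sec:main} states the limit theorem. The optimization is in Section~\ref{sec:opt}. Section~\ref{sec:ex} contains examples, an extension to several proposals, and a counterexample showing that symmetry cannot be dropped. Section~\ref{sec:conc} discusses limitations. Proofs are deferred to the appendices.

\section{Class of acceptance functions}
\label{sec:class}

Let $\pi_d$ be a probability measure on $\R^d$; we use the same symbol for its density when it has one. Let $Q_d(x,\cdot)=N(x,\sigma_d^2\mathbf I_d)$. From the state $x$, the chain draws $y\sim Q_d(x,\cdot)$, moves to $y$ with probability $\alpha(x,y)$, and otherwise stays at $x$. For a permutation $\gamma$ of $\{1,\dots,d\}$, write $\gamma x$ for the vector with permuted coordinates.

\begin{defi}
\label{def:class}
The class $\mathcal A_d$ consists of all measurable $\alpha:\R^d\times\R^d\to[0,1]$ such that
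\begin{align}
&\alpha(\gamma x,\gamma y)=\alpha(x,y)\quad\text{for all $x,y$ and all permutations $\gamma$},\label{eq:sym}\\
&\text{the two marginals of }\ \pi_d(dx)\,Q_d(x,dy)\,\alpha(x,y)\ \text{ are equal}.\label{eq:inv}
\end{align}
\end{defi}

Condition \eqref{eq:inv} is equivalent to $\pi_d$ being invariant, so every exact algorithm satisfies it. The only restriction is \eqref{eq:sym}.

Suppose $\pi_d$ has a density that is symmetric in the coordinates. Call $g:[0,\infty)\to[0,1]$ a \emph{balancing function} if it is measurable, $g(0)=0$, and $g(z)=zg(1/z)$ for $z>0$. Then $g(\pi_d(y)/\pi_d(x))$, taken to be zero when $\pi_d(x)=0$, is in $\mathcal A_d$. This covers the MH rule $\alpha_{\rm MH}$, given by $g(z)=1\wedge z$, Barker's rule, given by $g(z)=z/(1+z)$, and the rest of the class of \cite{agrawal2023}.

Two of the rules excluded there also belong to $\mathcal A_d$. If $\pi_d=\pi_{d,1}\cdots\pi_{d,r}$ with positive symmetric factors and $g_1,\dots,g_r$ are balancing functions, the delayed acceptance construction of \cite{banterle2019} gives
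\begin{equation}
\label{eq:da}
\alpha(x,y)=\prod_{j=1}^r g_j\left(\frac{\pi_{d,j}(y)}{\pi_{d,j}(x)}\right).
\end{equation}
If $c_d\ge\pi_d$ is a symmetric upper bound and $0<\beta\le1$, the portkey Barker rule of \cite{vats2022} is
\begin{equation}
\label{eq:portkey}
\alpha(x,y)=\frac{\pi_d(y)}{\pi_d(x)+\pi_d(y)+\beta^{-1}(1-\beta)\{c_d(x)+c_d(y)\}}.
\end{equation}
In general, a member of $\mathcal A_d$ may depend discontinuously on any number of symmetric statistics of the pairs $(x_i,y_i)$. The rules used in different dimensions need not be related.

\section{Main theorem}
\label{sec:main}

\begin{assum}
\label{as:target}
Each $\pi_d$ is exchangeable. There is a locally absolutely continuous probability density $f$ on $\R$ with
\[
I=\int_{\{f>0\}}\frac{f'(x)^2}{f(x)}\,dx<\infty
\]
such that, for $X\sim\pi_d$ and every bounded continuous $\psi$, we have $d^{-1}\sum_{i=1}^d\psi(X_i)\to\int\psi f$ in probability.
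\end{assum}

The product $\pi_d=f^{\otimes d}$ is the basic example. By Hoeffding's inequality, the assumption also holds for any exchangeable $\pi_d\le e^{o(d)}f^{\otimes d}$, however rough its density. The uniform distribution on the ball of radius $\sqrt d$ is another example, with $f$ standard normal.

Set $f'/f=0$ where $f=0$, and let $L$ be the Langevin diffusion of unit speed,
\begin{equation}
\label{eq:L}
dL_t=dB_t+\frac{f'(L_t)}{2f(L_t)}\,dt,\qquad L_0\sim f.
\end{equation}
It exists and is unique in law (Lemma~\ref{lem:unique}). Throughout, the proposal variances satisfy
\[
d\sigma_d^2\to l^2\in(0,\infty).
\]
Let $\{X^d_n\}$ be the chain with acceptance function $\alpha_d$, and let $N^d_n$ be the number of proposals accepted in its first $n$ steps. Define the rescaled coordinates and the \emph{clock} by
\[
U^{d,i}_t=X^d_{\lfloor dt\rfloor,i},\qquad T^d_t=\sigma_d^2\,N^d_{\lfloor dt\rfloor},\qquad t\ge0 .
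\]
The symbol $\Rightarrow$ denotes weak convergence, in the Skorokhod topology in the case of processes.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:target} hold, let $\alpha_d\in\mathcal A_d$ for each $d$, and let $X^d_0\sim\pi_d$.
\begin{enumerate}[(a)]
\item The sequence $\{T^d\}$ is tight. If $T^d\Rightarrow T$ along a subsequence, then along that subsequence, for every fixed $m$,
\[
(T^d,U^{d,1},\dots,U^{d,m})\Rightarrow(T,\,L^1\circ T,\dots,L^m\circ T),
\]
where $L^1,\dots,L^m$ are independent copies of $L$, independent of $T$.
\item Let $h\ge0$ and $U_t=L_{ht}$, so that $U$ is a weak solution of
\[
dU_t=h^{1/2}dB_t+h\,\frac{f'(U_t)}{2f(U_t)}\,dt .
\]
Then $U^{d,1}\Rightarrow U$ if and only if $T^d_t\to ht$ in probability for every $t>0$.
\end{enumerate}
\end{theorem}

In case (b) we say that $\{\alpha_d\}$ has \emph{speed} $h$. The condition in (b) says that the proportion of accepted moves converges to $h/l^2$.

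\begin{remark}
Random clocks do occur. Take $\pi_d=N(0,\mathbf I_d)$, $E=\{x:\sum_ix_i>0\}$ and $\alpha_d(x,y)=\alpha_{\rm MH}(x,y)1_E(x)1_E(y)$. Then $T^d\equiv0$ with probability at least $1/2$, whereas $\E T^d_t$ converges to half of its limit under MH.
\end{remark}

\begin{remark}
The classical proofs find the drift by expanding the acceptance function, which is impossible here. Our proof shows that a symmetric rule cannot favour a coordinate because of where it was in the past. The drift is then effectively a function of the current position, and in one dimension invariance of $f$ determines that function.
\end{remark}

The condition in (b) can be checked from a single step. Let $X\sim\pi_d$ and $Y\sim Q_d(X,\cdot)$, and put
\[
a_d(x)=\int\alpha_d(x,y)\,Q_d(x,dy),\qquad \bar a_d=\E\,a_d(X).
\]
Let $g:[0,\infty)\to[0,1]$ be measurable and continuous Lebesgue almost everywhere. For product targets, we say that $\{\alpha_d\}$ has \emph{profile} $g$ if
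\[
\E\left|\alpha_d(X,Y)-g\big(\pi_d(Y)/\pi_d(X)\big)\right|\to0 .
\]
Write $\theta=l^2I$ and let $\Delta\sim N(-\theta/2,\theta)$.

\begin{corollary}
\label{cor:speed}
In the setting of Theorem~\ref{thm:main}, if $a_d(X)$ converges in probability to a constant $a$, then $\{\alpha_d\}$ has speed $l^2a$. If $\pi_d=f^{\otimes d}$ and $\{\alpha_d\}$ has profile $g$, this holds with $a=\E\,g(e^\Delta)$.
\end{corollary}

Theorem~1 of \cite{agrawal2023} is the special case in which $\alpha_d$ is given by a balancing function with $g(e^z)$ Lipschitz, $f$ is positive and $C^2$, $f'/f$ is Lipschitz, and $(f'/f)^8$ and $(f''/f)^4$ are $f$-integrable.

\subsection{Optimal results over the whole class}
\label{sec:opt}

Theorem~\ref{thm:main} reduces the search for the fastest rule to one question: how often can an exact algorithm accept? Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $\lambda(u)=\varphi(u)/\Phi(-u)$ is an increasing bijection from $\R$ to $(0,\infty)$. Define $u_l$ and $M^*(l)$ by
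\begin{equation}
\label{eq:Mstar}
\lambda(u_l)=\frac{l\sqrt I}{2},\qquad M^*(l)=\Phi(-u_l).
\end{equation}

\begin{theorem}
\label{thm:opt}
Let Assumption~\ref{as:target} hold.
\begin{enumerate}[(a)]
\item Every sequence $\alpha_d\in\mathcal A_d$ satisfies $\limsup_d\bar a_d\le M^*(l)$.
\item Let $\pi_d=f^{\otimes d}$. A measurable, almost everywhere continuous $g:[0,\infty)\to[0,1]$ is the profile of some sequence $\alpha_d\in\mathcal A_d$ if and only if
\begin{equation}
\label{eq:zero}
\E\left[\Delta\, g(e^\Delta)\right]=0 .
\end{equation}
\item Let $\pi_d=f^{\otimes d}$. The speeds of sequences $\alpha_d\in\mathcal A_d$ form exactly the interval $[0,\,l^2M^*(l)]$. The greatest is attained with the profile
\[
g^*(z)=1\{\log z>u_l\sqrt\theta-\theta/2\}.
\]
\end{enumerate}
\end{theorem}

Proposition~1 of \cite{agrawal2023} derives \eqref{eq:zero} from $g(z)=zg(1/z)$. Part (b) shows that in high dimensions this one scalar identity is all that exactness demands of a profile.

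\begin{corollary}
\label{cor:opt}
For every $l>0$, $M^*(l)$ is strictly greater than the limiting MH acceptance rate $2\Phi(-l\sqrt I/2)$ on the product target. The function $l^2M^*(l)$ has the unique maximizer $l^*=4u^*/\sqrt I$, where $u^*\approx0.612$ solves $\lambda(u)=2u$. Thus
\[
l^*\approx\frac{2.45}{\sqrt I},\qquad M^*(l^*)\approx0.270,\qquad (l^*)^2M^*(l^*)\approx\frac{1.620}{I}.
\]
\end{corollary}

The best speed of MH is $1.326/I$; see Table~\ref{tab:opt}. At $l^*$, the optimal profile accepts exactly when the density ratio exceeds $\exp\{-4(u^*)^2\}\approx0.224$. Detailed balance offsets each upward move in log density by a downward move of the same size. The optimal rule offsets large upward moves by a greater number of small downward ones, and so moves more often.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|ccc|}
\hline
 & Barker & MH & best in $\mathcal A_d$\\
\hline
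AOAR & 0.158 & 0.234 & 0.270\\
$l^*\sqrt I$ & 2.46 & 2.38 & 2.45\\
optimal speed relative to MH & 0.72 & 1 & 1.22\\
\hline
\end{tabular}
\caption{Optimal tuning on product targets. The first column is from \cite{agrawal2023} and the second from \cite{roberts1997}.}
\label{tab:opt}
\end{table}

\begin{remark}
Theorem~\ref{thm:opt} does not say that the bare threshold rule is exact. The rules constructed in Appendix~\ref{app:opt} preserve $\pi_d$ exactly for each $d$, and approach the threshold rule as $d\to\infty$. They can be made $\pi_d$-irreducible without changing the profile, by passing to $(1-d^{-1})\alpha_d+d^{-1}\alpha_{\rm MH}$.
\end{remark}

\begin{remark}
The constant $0.270$ comes from maximizing $\varphi(u)^2/\Phi(-u)$. It is familiar in optimization as the best success probability of the $(1+1)$ evolution strategy on the sphere model \citep{rechenberg1973,beyer2001}.
\end{remark}

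\section{Examples and extensions}
\label{sec:ex}

Consider \eqref{eq:da} with $\pi_{d,j}(x)=\exp\sum_iw_j(x_i)$, so that $\pi_d=f^{\otimes d}$ and $\log f=\sum_jw_j$. Suppose that each $g_j$ is continuous, each $w_j''$ is bounded and continuous, and $w_j'\in L^2(f)$. With $Y=X+\sigma_dZ$, Taylor's theorem and the law of large numbers give
\[
\log\frac{\pi_{d,j}(Y)}{\pi_{d,j}(X)}=\sigma_d\sum_iw_j'(X_i)Z_i+\frac{l^2}2\int w_j''f+o_P(1).
\]
Given $X$, the sums on the right are jointly Gaussian. Corollary~\ref{cor:speed} therefore gives a Langevin limit with speed $l^2\,\E\prod_jg_j(e^{G_j})$, where $(G_j)$ is Gaussian with means $\frac{l^2}{2}\int w_j''f$ and covariances $l^2\int w_j'w_k'f$. Two-stage schemes are studied in detail by \cite{sherlock2021}.

Next consider \eqref{eq:portkey} on a product target, and suppose that $\pi_d(X)/c_d(X)\to p>0$ in probability. The same holds at $Y$, by Lemma~\ref{lem:lan} and the bound
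\[
\P(Y\in E)\le\P\{\pi_d(Y)<\epsilon\pi_d(X)\}+\pi_d(E)/\epsilon .
\]
The profile is then Barker's function multiplied by $\beta p/(\beta p+1-\beta)$. The AOAR is $0.158$ multiplied by the same factor.

\subsection{Several proposals and auxiliary variables}
\label{sec:multi}

Fix $K\ge1$ and $\bar l<\infty$, and let $0<\sigma_{d,k}^2\le\bar l^2/d$ for $k\le K$. Consider a chain $S_n=(X_n,W_n)$ whose second component lies in an arbitrary measurable space, which may depend on $d$. From the state $(x,w)$ it draws the candidates
\[
(x+\sigma_{d,k}Z^k,\;W^k),\qquad k=1,\dots,K,
\]
and either selects one of them or stays at $(x,w)$. We require the following.
\begin{enumerate}[(i)]
\item The vectors $(Z^1,\dots,Z^K)$ and $(W^1,\dots,W^K)$ are independent, and are drawn afresh from fixed laws at each step. Each $Z^k$ is $N(0,\mathbf I_d)$, and $(\gamma Z^1,\dots,\gamma Z^K)$ has the same law for every permutation $\gamma$.
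\item The selection probabilities are measurable functions of the state and the candidates. They do not change when one permutation is applied to $x$ and to all $Z^k$.
\item The chain is stationary, $X_0\sim\pi_d$, and $(\gamma X_0,W_0)$ has the same law for every $\gamma$.
\end{enumerate}

\begin{theorem}
\label{thm:multi}
Under Assumption~\ref{as:target} and (i)--(iii), statements (a) and (b) of Theorem~\ref{thm:main} hold, with $T^d_t$ the sum of the variances $\sigma^2_{d,k}$ of the candidates selected in the first $\lfloor dt\rfloor$ steps.
\end{theorem}

The candidates may be dependent. The theorem thus applies to symmetric versions of delayed rejection \citep{mira2001} and multiple-try schemes with Gaussian candidates. It also applies to pseudo-marginal schemes in which $W$ is the random seed of a density estimator symmetric in $x$.

\subsection{Symmetry cannot be dropped}

Without \eqref{eq:sym}, the conclusion of Theorem~\ref{thm:main} can fail even for a reversible rule and a randomly chosen coordinate.

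\begin{propo}
\label{prop:counter}
Let $\pi_d=N(0,\mathbf I_d)$, and let $\iota$ be uniform on $\{1,\dots,d\}$ and independent of the chain. There are acceptance functions that satisfy detailed balance and $\liminf_d\bar a_d>0$, for which $(T^d,U^{d,\iota})$ has no limit point of the form $(T,L\circ T)$ with $L$ independent of $T$.
\end{propo}

\section{Conclusions}
\label{sec:conc}

At the scale $1/d$, the Langevin limit follows from invariance and symmetry alone. All rules in our class that have a speed can therefore be compared by one observable number, the proposal variance times the acceptance rate. On product targets, $0.234$ is optimal under detailed balance and $0.270$ is optimal without it.

The gain of $22\%$ is a gain per iteration in the speed of the limiting diffusion. The rules that attain it depend on the target and are defined by an integral, and we make no claim that they save computing time. Finding an inexpensive exact rule with a profile close to $g^*$ remains open. Our theorems assume stationarity and exchangeability, so they do not cover the transient phase or the non-exchangeable targets treated for MH by \cite{yang2020}. They also give no rate of convergence in $d$.

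\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:multi}}
\label{app:main}

We work in the setting of Section~\ref{sec:multi}. Theorem~\ref{thm:main} is the case $K=1$ with no auxiliary variable.

The plan is to give each coordinate a colour determined by its past, and to show that the drift cannot distinguish colours. Colouring is a standard way to follow tagged particles in hydrodynamic limits \citep{quastel1992,rezakhanlou1994}. The use of exponential estimates to pass to local averages goes back to \cite{kipnis1989}. Lemma~\ref{lem:key} is also close in spirit to the fact that permutation equivariant decision rules are asymptotically no better than coordinatewise ones \citep{hannan1955,greenshtein2009}.

We usually omit the index $d$. For $x,y\in\R^d$ put $\ip xy=d^{-1}\sum_ix_iy_i$ and $\|x\|^2=\ip xx$, and let $\one=(1,\dots,1)$. Functions on $\R$ act on vectors coordinatewise, and so do products. Let $\mathcal F_n$ be the history up to step $n$. Let $v_n$ be the variance of the candidate selected at step $n$, with $v_n=0$ if none is selected. Define
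\[
H(S_n)=d\,\E[v_{n+1}\mid\mathcal F_n],\qquad b(S_n)=d\,\E[X_{n+1}-X_n\mid\mathcal F_n].
\]
By (i) and (ii), $H(\gamma x,w)=H(x,w)$ and $b(\gamma x,w)=\gamma b(x,w)$. With (iii), the coordinate paths are exchangeable jointly with the clock. For $0\le s<t$ write
\[
\Sm_s^t[y_n]=\frac1d\sum_{n=\lceil ds\rceil}^{\lceil dt\rceil-1}y_n .
\]
Constants $C$ may depend on $K$, $\bar l$, the time horizon and the test functions. A term tending to zero in $L^1$ as $d\to\infty$ is denoted by $o_1(1)$.

Two simple facts will be used repeatedly. First, Assumption~\ref{as:target} and stationarity give
\begin{equation}
\label{eq:lln}
\sup_n\E\Big|\ip{\one}{\psi(X_n)}-\int\psi f\Big|\to0
\end{equation}
for bounded continuous $\psi$. This extends to bounded, almost everywhere continuous $\psi$ by approximation from above and below. Second, for uniformly bounded adapted $y_n$, orthogonality of martingale differences gives
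\begin{equation}
\label{eq:comp}
\Sm_s^t\big[\{d\,v_{n+1}-H(S_n)\}\,y_n\big]=o_1(1).
\end{equation}

Let $\tilde U^{d,i}$ and $\tilde T^d$ be the linear interpolations of $U^{d,i}$ and $T^d$ between the times $n/d$. Let $\mathcal C=C([0,\infty),\R)$ carry the topology of locally uniform convergence.

\begin{lemma}
\label{lem:tight}
We have $H\le\bar l^2$ and $\|b\|^2\le KH$. For $m\le n\le dt$, we have $\E(X_{n,1}-X_{m,1})^2\le C(n-m)/d$. The sequence $\{\tilde U^{d,1}\}$ is tight in $\mathcal C$, and $\sup_{r\le t}|\tilde U^{d,1}_r-U^{d,1}_r|\to0$ in probability.
\end{lemma}

\begin{proof}
The bound on $H$ is clear. Let $p_k$ be the probability of selecting candidate $k$ from a given state. For $y\in\R^d$, the variable $\ip y{Z^k}$ has variance $\|y\|^2/d$. Two applications of the Cauchy--Schwarz inequality give
\[
\ip yb\le\|y\|\sum_k(d\sigma_{d,k}^2p_k)^{1/2}\le\|y\|(KH)^{1/2}.
\]
Hence $\|b\|^2\le KH$, and exchangeability gives $\E\,b_1(S_n)^2\le K\bar l^2$.

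Write $X_{n,1}=X_{0,1}+D_n+M_n$, where $D_n=d^{-1}\sum_{j<n}b_1(S_j)$ and $M$ is a martingale. For $m\le n\le dt$,
\[
(D_n-D_m)^2\le\frac{n-m}d\,\Sm_0^t[b_1(S_j)^2],
\]
and the last factor has bounded mean. An increment of $X_{\cdot,1}$ is at most $\sum_k\sigma_{d,k}|Z^k_1|$ in absolute value. Its fourth moment, and that of an increment of $M$, is thus at most $Cd^{-2}$. Burkholder's inequality gives $\E(M_n-M_m)^4\le C(n-m)^2/d^2$.

These bounds give the second moment estimate. They also give tightness, by the Arzel\`a--Ascoli theorem for $D$, Kolmogorov's criterion for $M$, and $X_{0,1}\Rightarrow f$. Finally, the largest of the first $\lceil dt\rceil$ increments has fourth moment at most $C/d$.
\end{proof}

\begin{lemma}
\label{lem:ito}
Let $V'\in C_c^\infty(\R)$, and let $c\in[0,1]^d$ be $\mathcal F_{\lceil ds\rceil}$-measurable. Then
\[
\ip c{V(X_{\lceil dt\rceil})-V(X_{\lceil ds\rceil})}
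=\Sm_s^t\Big[\ip c{V'(X_n)b(S_n)+\tfrac12H(S_n)V''(X_n)}\Big]+o_1(1).
\]
\end{lemma}

\begin{proof}
For $n\ge\lceil ds\rceil$ put
\[
A_n=\ip{cV'(X_n)}{X_{n+1}-X_n}+\tfrac12v_{n+1}\ip c{V''(X_n)} .
\]
Let $Z^k$ be the Gaussian vectors drawn at step $n+1$. By Taylor's theorem, whichever candidate is selected,
\[
\big|\ip c{V(X_{n+1})-V(X_n)}-A_n\big|
\le\sum_k\Big\{\sigma_{d,k}^2\big|\ip{cV''(X_n)}{(Z^k)^2-\one}\big|+C\sigma_{d,k}^3\ip{\one}{|Z^k|^3}\Big\}.
\]
Each $Z^k$ is independent of $\mathcal F_n$, so the right side has mean at most $Cd^{-3/2}$. Likewise $|A_n|\le\sum_k\sigma_{d,k}|\ip{cV'(X_n)}{Z^k}|+C/d$, so $\E A_n^2\le Cd^{-2}$. Summing over $O(d)$ steps and replacing each $A_n$ by $\E[A_n\mid\mathcal F_n]$ thus costs $O(d^{-1/2})$ in $L^1$.
\end{proof}

The next lemma finds the drift when colours are ignored.

\begin{lemma}
\label{lem:blind}
If $\psi$ is bounded, compactly supported and almost everywhere continuous, then
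\[
\Sm_s^t\Big[\ip{\psi(X_n)}{b(S_n)}-\tfrac12H(S_n)\int\psi f'\Big]=o_1(1).
\]
\end{lemma}

\begin{proof}
For $\psi\in C_c^\infty$, apply Lemma~\ref{lem:ito} with $c=\one$ and $V'=\psi$. By \eqref{eq:lln}, the left side there is $o_1(1)$, and $\ip\one{\psi'(X_n)}$ may be replaced by $\int\psi'f=-\int\psi f'$.

In general, approximate $\psi$ in $L^2(f)$ by $\tilde\psi\in C_c^\infty$. By Lemma~\ref{lem:tight} and \eqref{eq:lln},
\[
\limsup_d\,\sup_n\E\big|\ip{(\psi-\tilde\psi)(X_n)}{b(S_n)}\big|\le C\|\psi-\tilde\psi\|_{L^2(f)} .
\]
Also $|\int(\psi-\tilde\psi)f'|\le\sqrt I\,\|\psi-\tilde\psi\|_{L^2(f)}$, since $f'=0$ almost everywhere on $\{f=0\}$.
\end{proof}

Fix $R<\infty$. A \emph{field} is a measurable map $(x,w)\mapsto e(x,w)\in\R^d$ such that
\[
e(\gamma x,w)=\gamma e(x,w),\qquad\|e\|^2\le 1\wedge H,\qquad e_i(x,w)=0\ \text{ if }|x_i|>R .
\]
For $\rho>0$, call the intervals $[j\rho,(j+1)\rho)$, $j\in\mathbb Z$, \emph{bins}. Let $B$ be the number of bins that meet $[-R,R]$. For $c\in\{0,1\}^d$ and $x\in\R^d$, let $\bar c_x:\R\to[0,1]$ be the step function whose value on a bin $J$ is the average of the $c_i$ with $x_i\in J$. The value is zero if there is no such $i$.

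\begin{lemma}
\label{lem:key}
Let $e$ be a field, $c\in\{0,1\}^d$, $m\ge1$ and $\eta,\kappa>0$. For the chain started from any state $(x,w)$,
\[
\P\Big(\big|\ip{c-\bar c_{X_m}(X_m)}{e(S_m)}\big|>\eta,\ \sum_{j=1}^mv_j\ge\kappa\Big)
\le2(K+1)^m(d+1)^B\exp\Big\{\frac{d\rho}{\sqrt\kappa}-2\eta^2d\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of states $(y,w')$ with $|\ip{c-\bar c_y(y)}{e(y,w')}|>\eta$.

\emph{Removing the selection rule.} There are $(K+1)^m$ possible sequences of decisions in $m$ steps. Fix one whose total variance $\varsigma^2$ is at least $\kappa$. Let $(Y,W)$ be the state obtained by imposing these decisions on the random draws of the first $m$ steps. By (i), $Y\sim N(x,\varsigma^2\mathbf I_d)$ and $Y$ is independent of $W$. If the chain makes these decisions, then $S_m=(Y,W)$. By a union bound, it suffices to show for each fixed $w'$ that
\begin{equation}
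\label{eq:gauss}
\P\{(Y,w')\in\mathcal D\}\le e^{d\rho/\varsigma}\cdot2(d+1)^Be^{-2\eta^2d}.
\end{equation}

\emph{Flattening the density.} On each bin, replace the density of $Y_i$ by its supremum over the bin. This adds mass at most $\rho$ times the total variation of the density, hence at most $\rho/\varsigma$. The law of $Y$ is therefore dominated by a measure of mass at most $e^{d\rho/\varsigma}$ whose density is constant on each product of bins. It remains to prove \eqref{eq:gauss}, without its first factor, for $Y$ uniform on such a product $J_1\times\dots\times J_d$.

\emph{Permuting within bins.} On this product, $\bar c=\bar c_Y(Y)$ is a fixed vector. Group the indices $i$ according to the bin $J_i$. Let $\Gamma$ be independent of $Y$ and uniform among the permutations that preserve each group. Then $\Gamma Y$ has the law of $Y$, and
\[
\ip{c-\bar c}{e(\Gamma Y,w')}=\ip{\Gamma^{-1}c-\bar c}{e(Y,w')}.
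\]
Condition on $Y$. At most $B$ groups contribute to the right side. On these groups, $\Gamma^{-1}c$ has the law of independent Bernoulli variables with means $\bar c_i$, conditioned on each group sum being equal to its mean. An integer mean of a binomial law is a mode of that law, so the conditioning event has probability at least $(d+1)^{-B}$. Without the conditioning, Hoeffding's inequality and $\|e\|\le1$ bound the probability of a deviation greater than $\eta$ by $2e^{-2\eta^2d}$.
\end{proof}

The factor $(K+1)^m$ is harmless when $m$ is a small multiple of $d$. This gives the main step of the proof.

\begin{propo}
\label{prop:avg}
Let $e=e^d$ be fields with a common $R$, and let $\beta\ge0$ be integrable on $\R$. Suppose that for every bounded interval $J$ and all $s<t$,
\begin{equation}
\label{eq:hyp}
\limsup_d\E\big|\Sm_s^t[\ip{1_J(X_n)}{e(S_n)}]\big|\le(t-s)\int_J\beta .
\end{equation}
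Then for all $s<t$,
\[
\limsup_d\,\sup_c\,\E\big|\Sm_s^t[\ip c{e(S_n)}]\big|\le(t-s)\int_\R\beta,
\]
where the supremum is over $\mathcal F_{\lceil ds\rceil}$-measurable $c\in[0,1]^d$.
\end{propo}

\begin{proof}
Since $c_i=\int_0^11\{c_i>r\}\,dr$, we may assume that $c\in\{0,1\}^d$. All the estimates below are uniform in $c$. Fix $\eta\in(0,1)$ and set
\[
\rho=\kappa=\eta^4,\qquad\delta=\frac{\eta^2}{2\log(K+1)},\qquad m=\lfloor\delta d\rfloor .
\]
The bound in Lemma~\ref{lem:key} is then at most $2(d+1)^Be^{-\eta^2d/2}$, which tends to zero.

\emph{Step 1: replacing colours by bin averages.} For $n\ge\lceil ds\rceil+m$, let $E_n=\{v_{n-m+1}+\dots+v_n<\kappa\}\in\mathcal F_n$. Lemma~\ref{lem:key}, applied conditionally on $\mathcal F_{n-m}$, gives
\[
\E\big|\ip{c-\bar c_{X_n}(X_n)}{e(S_n)}\big|\le\eta+o(1)+\E\big[H(S_n)^{1/2}1_{E_n}\big],
\]
uniformly in $n$.

In a block of at most $m$ consecutive indices, let $n^*$ be the last for which $E_{n^*}$ occurs, if there is one. The $v_{n+1}$ with $n<n^*$ in the block all appear in the sum defining $E_{n^*}$. So the sum of $v_{n+1}1_{E_n}$ over the block is at most $\kappa+\bar l^2/d$. Summing over $\lceil ds\rceil+m\le n<\lceil dt\rceil$, we get for large $d$
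\[
\frac1d\sum_n\E[H(S_n)1_{E_n}]=\E\sum_nv_{n+1}1_{E_n}
\le\Big(\frac{t-s}\delta+2\Big)\Big(\kappa+\frac{\bar l^2}d\Big)\le C\eta^2+o(1).
\]
The first $m$ indices contribute at most $\delta\le\eta$ to the sum below. The Cauchy--Schwarz inequality now gives
\begin{equation}
\label{eq:step1}
\limsup_d\,\sup_c\,\E\,\Sm_s^t\Big[\big|\ip{c-\bar c_{X_n}(X_n)}{e(S_n)}\big|\Big]\le C\eta,
\end{equation}
where $C$ does not depend on $\eta$.

\emph{Step 2: freezing the averages.} Let $p(x,y)$ be the fraction of indices $i$ for which $x_i$ and $y_i$ lie in different bins. If $\chi:\R\to[0,1]$ is constant on bins, then $\|c-\chi(x)\|^2$ and $\|c-\chi(y)\|^2$ differ by at most $p(x,y)$. Also $\bar c_y(y)$ is the orthogonal projection of $c$ onto the vectors that are constant on the groups determined by $y$. Hence
\begin{align}
\|\bar c_y(y)-\bar c_x(y)\|^2&=\|c-\bar c_x(y)\|^2-\|c-\bar c_y(y)\|^2\notag\\
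&\le\|c-\bar c_x(x)\|^2-\|c-\bar c_y(x)\|^2+2p(x,y)\le2p(x,y).\label{eq:freeze}
\end{align}
Divide $[s,t]$ into $q$ equal intervals $[t_j,t_{j+1}]$ and put $n_j=\lceil dt_j\rceil$. Exchangeability, Lemma~\ref{lem:tight} and Chebyshev's inequality give, for every $\epsilon>0$,
\[
p_q:=\limsup_d\,\max_j\max_{n_j\le n<n_{j+1}}\E\,p(X_{n_j},X_n)
\le\int_{\{x:\,\mathrm{dist}(x,\rho\mathbb Z)\le\epsilon\}}f+\frac C{q\epsilon^2}.
\]
So $p_q\to0$ as $q\to\infty$. By \eqref{eq:freeze}, replacing $\bar c_{X_n}$ with $\bar c_{X_{n_j}}$ on the $j$th interval, for every $j$, has a limiting total cost of at most $C\sqrt{p_q}$ in $L^1$.

\emph{Step 3: summing over bins.} The function $\bar c_{X_{n_j}}$ is a combination of indicators of bins, with coefficients in $[0,1]$ that do not depend on $n$. Thus
\[
\Big|\Sm_{t_j}^{t_{j+1}}\big[\ip{\bar c_{X_{n_j}}(X_n)}{e(S_n)}\big]\Big|
\le\sum_J\Big|\Sm_{t_j}^{t_{j+1}}\big[\ip{1_J(X_n)}{e(S_n)}\big]\Big|,
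\]
where the sum is over the $B$ bins that meet $[-R,R]$. By \eqref{eq:hyp}, \eqref{eq:step1} and Step 2, the upper limit in the statement is at most $C\eta+C\sqrt{p_q}+(t-s)\int\beta$. Let $q\to\infty$ and then $\eta\to0$.
\end{proof}

Let $\mathcal T\subset\mathcal C$ be the compact set of nondecreasing $\bar l^2$-Lipschitz functions that vanish at zero.

\begin{lemma}
\label{lem:unique}
Equation \eqref{eq:L} has a weak solution, which is unique in law. Let $\tau\in\mathcal T$, and let $\Xi$ be a law on $\mathcal C$ whose one-time marginals all have density $f$. Suppose that
\[
V(\omega_t)-\frac12\int_0^t\Big(V''+\frac{f'}fV'\Big)(\omega_r)\,d\tau_r
\]
is a $\Xi$-martingale for each $V\in C_c^\infty$. Then $\Xi$ is the law of $L\circ\tau$.
\end{lemma}

\begin{proof}
We use two facts from \citet[Section 5.5.C]{karatzas1991}. On an open interval, an equation with unit diffusion coefficient and locally integrable drift has a weak solution up to the exit time, unique in law. The exit time is infinite if the scale function is unbounded at both ends.

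The drift in \eqref{eq:L} is locally integrable on each component of $\{f>0\}$, and its scale function is a primitive of $1/f$. This is unbounded at an infinite end, because $f\le\int|f'|\le\sqrt I$. At a finite end $x_0$, the Cauchy--Schwarz inequality applied to $(\sqrt f)'$ gives $f(x)\le I|x-x_0|/4$, so it is unbounded there too. This proves the first claim.

Under $\Xi$, the integral $\int_0^t|f'/f|(\omega_r)\,d\tau_r$ has finite mean. Localizing the test functions $x$ and $x^2$ shows that
\[
\omega_t-\omega_0-\frac12\int_0^t\frac{f'}{f}(\omega_r)\,d\tau_r
\]
is a continuous local martingale with quadratic variation $\tau$. Hence $\omega$ is constant on the intervals where $\tau$ is constant, and $\omega=\hat\omega\circ\tau$ for a continuous process $\hat\omega$. By L\'evy's characterization, $\hat\omega$ solves \eqref{eq:L} on $[0,\tau_t]$ for each $t$. The second claim now follows from the first.
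\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm:main} and \ref{thm:multi}]
We have $\tilde T^d\in\mathcal T$ and $|\tilde T^d-T^d|\le\bar l^2/d$, so $\{T^d\}$ is tight. Let $\Xi^d=d^{-1}\sum_i\delta_{\tilde U^{d,i}}$. Its mean is the law of $\tilde U^{d,1}$. Random probability measures are tight when their means are \citep[Proposition 2.2]{sznitman1991}, so Lemma~\ref{lem:tight} shows that $\{\Xi^d\}$ is tight. Pass to any subsequence along which $(\tilde T^d,\Xi^d)\Rightarrow(T,\Xi)$. By \eqref{eq:lln} and continuity of paths, almost surely all one-time marginals of $\Xi$ have density $f$.

Fix $V\in C_c^\infty$ and $\chi\in C_c(\R)$, and put
\[
e(x,w)=V'(x)\big\{b(x,w)-\tfrac12H(x,w)\chi(x)\big\}.
\]
By Lemma~\ref{lem:tight}, a fixed positive multiple of $e$ is a field. Lemma~\ref{lem:blind} with $\psi=1_JV'$, together with \eqref{eq:lln}, gives
\[
\Sm_s^t[\ip{1_J(X_n)}{e(S_n)}]=\tfrac12\,\Sm_s^t[H(S_n)]\int_JV'\,(f'-\chi f)+o_1(1).
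\]
So \eqref{eq:hyp} holds with $\beta=\frac12\bar l^2|V'|\,|f'-\chi f|$. The hypothesis and conclusion of Proposition~\ref{prop:avg} scale in the same way, so the proposition applies to $e$.

Fix $s<t$ and a continuous $\Psi:\mathcal C\to[0,1]$ that depends only on the path up to time $s$. Define
\[
F_\chi(\tau,\Xi)=\int\Psi(\omega)\Big\{V(\omega_t)-V(\omega_s)-\frac12\int_s^t(V''+\chi V')(\omega_r)\,d\tau_r\Big\}\,\Xi(d\omega).
\]
The integrand is bounded and jointly continuous on $\mathcal T\times\mathcal C$, so $F_\chi$ is bounded and continuous. Take the colours $c_i=\Psi(\tilde U^{d,i})$, which are $\mathcal F_{\lceil ds\rceil}$-measurable. The last assertion of Lemma~\ref{lem:tight} gives the first equality below, and \eqref{eq:comp} and Lemma~\ref{lem:ito} give the second:
\begin{align*}
F_\chi(\tilde T^d,\Xi^d)
&=\ip c{V(X_{\lceil dt\rceil})-V(X_{\lceil ds\rceil})}-\tfrac12\,\Sm_s^t\big[d\,v_{n+1}\ip c{(V''+\chi V')(X_n)}\big]+o_1(1)\\
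&=\Sm_s^t[\ip c{e(S_n)}]+o_1(1).
\end{align*}
Proposition~\ref{prop:avg} yields $\E|F_\chi(T,\Xi)|\le C\int|f'-\chi f|$, where $C$ does not depend on $\chi$. As the marginals of $\Xi$ have density $f$, we also have
\[
|F_\chi(T,\Xi)-F_{f'/f}(T,\Xi)|\le C\int|f'-\chi f| .
\]
Letting $\chi\to f'/f$ in $L^1(f)$ shows that $F_{f'/f}(T,\Xi)=0$ almost surely.

Apply this to rational $s<t$, a countable determining family of $\Psi$, and a countable family of $V$ that is dense in $C_c^\infty$ for the $C^2$ norm. It follows that $(T,\Xi)$ almost surely satisfies the hypotheses of Lemma~\ref{lem:unique}. Thus $\Xi$ is the law of $L\circ\tau$ evaluated at $\tau=T$.

For bounded continuous $\phi_0,\dots,\phi_m$ on $\mathcal C$, exchangeability gives
\[
\E\Big[\phi_0(\tilde T^d)\prod_{i=1}^m\phi_i(\tilde U^{d,i})\Big]
=\E\Big[\phi_0(\tilde T^d)\prod_{i=1}^m\int\phi_i\,d\Xi^d\Big]+O(d^{-1})
\to\E\Big[\phi_0(T)\prod_{i=1}^m\phi_i(L^i\circ T)\Big].
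\]
The limit depends on the subsequence only through the law of $T$. Removing the interpolation by Lemma~\ref{lem:tight} proves (a).

For (b), if $T^d_t\to ht$ in probability for each $t$, then every limit point has $T_t=ht$, and (a) applies. Conversely, suppose that $U^{d,1}\Rightarrow U$, and let $T$ be a limit point of $\{T^d\}$. By (a), $L\circ T$ has the law of $U$. The quadratic variations of these processes at time $t$ are $T_t$ and $ht$, so $T_t=ht$ almost surely.
\end{proof}

\section{Proof of Corollary \ref{cor:speed}}

The following lemma is Le Cam's expansion of the likelihood ratio \citep[compare][Theorem 7.2]{vaart1998}. \cite{durmus2017} use this expansion for optimal scaling. We need it for several correlated displacements.

\begin{lemma}
\label{lem:lan}
Let $X\sim\pi_d=f^{\otimes d}$. Let $\zeta_1,\dots,\zeta_k\in\R^d$ be independent of $X$, with $(\zeta_{1,i},\dots,\zeta_{k,i})$, $i\le d$, independent copies of a fixed centred Gaussian vector $(G_1,\dots,G_k)$. Then
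\[
\log\frac{\pi_d(X+\sigma_d\zeta_j)}{\pi_d(X)}=\sigma_d\sum_i\frac{f'}f(X_i)\,\zeta_{j,i}-\frac\theta2\,\E G_j^2+o_P(1).
\]
These $k$ variables converge jointly in law to $(\sqrt\theta\,G_j-\frac\theta2\E G_j^2)_{j\le k}$.
\end{lemma}

\begin{proof}
Fix $j$ and put $\theta_j=\theta\,\E G_j^2$. Define
\[
D_i=\Big\{\frac{f(X_i+\sigma_d\zeta_{j,i})}{f(X_i)}\Big\}^{1/2}-1,\qquad D_i^0=\frac{\sigma_d}2\,\frac{f'}f(X_i)\,\zeta_{j,i}.
\]
Since $I<\infty$, the function $\sqrt f$ lies in the Sobolev space $H^1(\R)$, and its derivative has squared norm $I/4$. Translation of $\sqrt f$ is therefore differentiable and Lipschitz in $L^2$. Dominated convergence gives $\E(D_i-D_i^0)^2=o(1/d)$ and
\[
\E D_i=-\frac12\,\E\int\Big(\sqrt{f(x+\sigma_dG_j)}-\sqrt{f(x)}\Big)^2dx=-\frac{\theta_j}{8d}+o(1/d).
\]
Hence $\sum_iD_i=\sum_iD_i^0-\theta_j/8+o_P(1)$. Comparison with $D_i^0$ also gives $\sum_iD_i^2\to\theta_j/4$ and $\max_i|D_i|\to0$ in probability. The log ratio equals $2\sum_i\log(1+D_i)=2\sum_iD_i-\sum_iD_i^2+o_P(1)$, which gives the expansion. The multivariate central limit theorem gives the joint limit.
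\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:speed}]
Here $H=d\sigma_d^2a_d$. If $a_d(X)\to a$ in probability, then stationarity and \eqref{eq:comp} give $T^d_t\to l^2at$ in $L^1$, and Theorem~\ref{thm:main}(b) applies.

Suppose now that $\{\alpha_d\}$ has profile $g$, and put $a=\E g(e^\Delta)$. Let $Y$ and $Y'$ be conditionally independent proposals from $X$, with log density ratios $\Lambda$ and $\Lambda'$. By Lemma~\ref{lem:lan}, $(\Lambda,\Lambda')$ converges to two independent copies of $\Delta$. Therefore
\[
\E\big(\E[g(e^\Lambda)\mid X]-a\big)^2=\E\big[(g(e^\Lambda)-a)(g(e^{\Lambda'})-a)\big]\to0 .
\]
Finally, $a_d(X)-\E[g(e^\Lambda)\mid X]\to0$ in $L^1$ by the definition of a profile.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}
\label{app:opt}

Write $Y=X+\sigma_dZ$ with $X\sim\pi_d$, and let $G\sim N(0,1)$. Taking expectations in Lemma~\ref{lem:blind} gives, for $\psi\in C_c^\infty$,
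\begin{equation}
\label{eq:mean}
\E\Big[\alpha_d(X,Y)\,d^{-1/2}\sum_i\psi(X_i)Z_i\Big]-\frac l2\,\bar a_d\int\psi f'\to0 .
\end{equation}

\begin{proof}[\bf Proof of (a)]
Take $\int\psi^2f=1$ and $u=u_l$. Given $X$, the normalized sum in \eqref{eq:mean} is $N(0,\|\psi(X)\|^2)$. Its variance is bounded and tends to $1$ in probability. Since $\alpha z\le z_+$ for $\alpha\in[0,1]$,
\[
\limsup_d\Big(\frac l2\int\psi f'-u\Big)\bar a_d\le\E(G-u)_+=\{\lambda(u)-u\}\,\Phi(-u).
\]
Let $\psi\to I^{-1/2}f'/f$ in $L^2(f)$. The factor on the left tends to $l\sqrt I/2-u=\lambda(u)-u$, which is positive because $\lambda(u)=\E[G\mid G>u]$. Dividing by it proves (a).
\end{proof}

\begin{proof}[\bf Proof of necessity in (b)]
For a product target, both terms in \eqref{eq:mean} are linear in $\psi$ and bounded by $C\|\psi\|_{L^2(f)}$, uniformly in $d$. So \eqref{eq:mean} holds for $\psi=f'/f$. This says that $\E[\alpha_d(X,Y)\tilde\Delta_d]\to0$, where
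\[
\tilde\Delta_d=\sigma_d\sum_i\frac{f'}{f}(X_i)Z_i-\frac\theta2 .
\]
The variables $\tilde\Delta_d$ are bounded in $L^2$. By Lemma~\ref{lem:lan} and the definition of a profile, $(\alpha_d(X,Y),\tilde\Delta_d)\Rightarrow(g(e^\Delta),\Delta)$. Uniform integrability gives \eqref{eq:zero}.
\end{proof}

For sufficiency we send probability around closed polygons whose edges are marginally Gaussian. Building invariant chains from cycles is a classical idea \citep{kalpazidou2006}. The auxiliary task of coupling identically distributed variables to have a constant sum is known as complete mixability \citep{wang2011}. Let $p$ be the density of $\Delta$, and let $\Lambda_d=\log\{\pi_d(Y)/\pi_d(X)\}$.

\begin{lemma}
\label{lem:polygon}
Let $\pi_d=f^{\otimes d}$. Let $\phi:\R\to[0,1)$ be continuous and compactly supported, with $M=\int\phi p>0$ and $\int z\phi(z)p(z)\,dz=0$. For every $\epsilon>0$ there are $\alpha_d\in\mathcal A_d$ such that
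\[
\limsup_d\E|\alpha_d(X,Y)-\phi(\Lambda_d)|\le\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: increments that sum to zero.} The density $\nu=\phi p/M$ is bounded, has compact support and has mean zero. Let $\nu_k$ be its $k$-fold convolution. For a bounded density with finite variance, the densities of the standardized sums converge uniformly to $\varphi$ \citep[Chapter VII, Theorem 7]{petrov1975}. Hence
\[
\phi_k(z):=\phi(z)\,\frac{\nu_{k-1}(-z)}{\nu_k(0)}\to\phi(z)\quad\text{uniformly as }k\to\infty.
\]
Fix $k\ge3$ with $\nu_k(0)>0$, $\sup|\phi_k-\phi|\le\epsilon$ and $\sup\phi_k<1$. Give the hyperplane $\mathbb H=\{z\in\R^k:\sum_jz_j=0\}$ the measure $dz_1\cdots dz_{k-1}$, and define on it
\[
r(z)=\frac M{\nu_k(0)}\prod_{j=1}^k\nu(z_j).
\]
This function is continuous, compactly supported and invariant under cyclic shifts. Its marginal density in $z_1$ is $\phi_kp$.

\emph{Step 2: Gaussian polygons.} Let $(G_1,\dots,G_k)$ be centred Gaussian with unit variances and all covariances equal to $-1/(k-1)$, so that $\sum_jG_j=0$. Let the coordinates of $\xi_1,\dots,\xi_k\in\R^d$ be $d$ independent copies of this vector. Independently, take $Y_0\sim\pi_d$, and put
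\[
Y_j=Y_0+\sigma_d(\xi_1+\dots+\xi_j),\qquad D_j=\log\frac{\pi_d(Y_j)}{\pi_d(Y_{j-1})},\qquad j=1,\dots,k.
\]
Then $Y_k=Y_0$, and $(Y_0,Y_1)$ has the law of $(X,Y)$. The variance of $G_1+\dots+G_j$ is $j(k-j)/(k-1)$. By Lemma~\ref{lem:lan}, all $\pi_d(Y_j)$ are positive with probability tending to one, and
\[
D=(D_j)_{j\le k}\Rightarrow D^\infty=(\mu_j+\sqrt\theta\,G_j)_{j\le k},\qquad\mu_j=-\frac\theta2\cdot\frac{k+1-2j}{k-1}.
\]
In particular, $D_1^\infty$ has density $p$. The covariance matrix of $D^\infty$ is $k\theta/(k-1)$ times the orthogonal projection onto $\mathbb H$. For $z\in\mathbb H$,
\[
\frac{k-1}{\theta}\sum_j\mu_jz_j=\sum_jjz_j=-\sum_{j=1}^{k-1}(z_1+\dots+z_j).
\]
So $D^\infty$ has the following density on $\mathbb H$, where $C_0$ is a constant:
\[
P(z)=C_0\exp\Big\{-\frac{k-1}{2k\theta}\sum_jz_j^2-\frac1k\sum_{j=1}^{k-1}(z_1+\dots+z_j)\Big\}.
\]

Give the polygon the weight $\Omega=(r/P)(D)$, with $\Omega=0$ if some $\pi_d(Y_j)$ vanishes. The function $r/P$ is bounded and continuous. For every $d$, whenever all $\pi_d(Y_j)$ are positive, we have the exact identity
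\[
\pi_d(Y_0)\,\Omega=C_0^{-1}\,r(D)\exp\Big\{\frac{k-1}{2k\theta}\sum_jD_j^2\Big\}\prod_{j=0}^{k-1}\pi_d(Y_j)^{1/k}.
\]
Thus $\pi_d(Y_0)\Omega$ is unchanged by the cyclic shift
\[
(y_0,\xi_1,\dots,\xi_k)\mapsto(y_0+\sigma_d\xi_1,\xi_2,\dots,\xi_k,\xi_1).
\]
This shift also preserves the product of Lebesgue measure in $y_0$ and the law of $(\xi_j)$. Consequently, for every bounded measurable $F$,
\begin{equation}
\label{eq:cyclic}
\E[\Omega\,F(Y_0,Y_1,\dots,Y_{k-1})]=\E[\Omega\,F(Y_1,\dots,Y_{k-1},Y_0)].
\end{equation}

\emph{Step 3: the load on an edge.} Put $\tilde\alpha_d(x,y)=\E[\Omega\mid Y_0=x,Y_1=y]$. Here and below, we use the Gaussian conditional law of $(\xi_2,\dots,\xi_k)$ given $\xi_1=(y-x)/\sigma_d$. Then $\tilde\alpha_d$ is defined everywhere and satisfies \eqref{eq:sym}.

Complete the edge $(Y_0,Y_1)$ to a polygon twice, conditionally independently. Let the resulting increments be $D,D'$ and the weights $\Omega,\Omega'$. Lemma~\ref{lem:lan} applies to all the vertices together. It shows that $(D,D')$ converges to two copies of $D^\infty$ that share their first component and are conditionally independent given it. By Step 1, $\E[(r/P)(D^\infty)\mid D_1^\infty]=\phi_k(D_1^\infty)$. Hence
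\begin{equation}
\label{eq:load}
\E\big(\tilde\alpha_d(Y_0,Y_1)-\phi_k(D_1)\big)^2=\E\big[(\Omega-\phi_k(D_1))(\Omega'-\phi_k(D_1))\big]\to0 .
\end{equation}

\emph{Step 4: deleting overloaded polygons.} Let $\mathcal O=\{(x,y):\tilde\alpha_d(x,y)>1\}$, and define
\[
\alpha_d(x,y)=\E\Big[\Omega\prod_{j=1}^k1\{(Y_{j-1},Y_j)\notin\mathcal O\}\Bigm|Y_0=x,\,Y_1=y\Big].
\]
This function vanishes on $\mathcal O$ and is at most $\tilde\alpha_d$ elsewhere, so it takes values in $[0,1]$. It satisfies \eqref{eq:sym}. The product of indicators is invariant under the cyclic shift, so \eqref{eq:cyclic} gives
\[
\E[\alpha_d(Y_0,Y_1)F(Y_0)]=\E[\alpha_d(Y_0,Y_1)F(Y_1)]
\]
for all bounded measurable $F$. This is \eqref{eq:inv}, and hence $\alpha_d\in\mathcal A_d$. By \eqref{eq:cyclic} again,
\[
\E|(\tilde\alpha_d-\alpha_d)(Y_0,Y_1)|\le\sum_{j=1}^k\E[\Omega\,1_{\mathcal O}(Y_{j-1},Y_j)]\le k\,\sup(r/P)\;\P\{(Y_0,Y_1)\in\mathcal O\}.
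\]
The right side tends to zero by \eqref{eq:load}, because $\sup\phi_k<1$. Combining this with \eqref{eq:load} and $\sup|\phi_k-\phi|\le\epsilon$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of sufficiency in (b)]
Put $\phi(z)=g(e^z)$. If $\phi=0$ almost everywhere, take $\alpha_d=0$. Otherwise, \eqref{eq:zero} says that $|z|\phi(z)p(z)$ has the same positive integral over the two half-lines.

Choose continuous, compactly supported $\phi^{(j)}:\R\to[0,1)$ with $\phi^{(j)}(0)=0$ and $\phi^{(j)}\to\phi$ in $L^2(p)$. For large $j$, multiply $\phi^{(j)}$ on one half-line by a constant in $(0,1]$ so that $\int z\phi^{(j)}p=0$. These constants tend to one, so the convergence is preserved. By Lemmas~\ref{lem:lan} and \ref{lem:polygon}, there are $\alpha^{(j)}_d\in\mathcal A_d$ with
\[
\limsup_d\E\big|\alpha_d^{(j)}(X,Y)-g(e^{\Lambda_d})\big|\le\frac1j+\int|\phi^{(j)}-\phi|\,p .
\]
Take $\alpha_d=\alpha_d^{(j_d)}$ with $j_d\to\infty$ sufficiently slowly.
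\end{proof}

\begin{proof}[\bf Proof of (c)]
If $\{\alpha_d\}$ has speed $h$, then $l^2\bar a_d\to h$ by Theorem~\ref{thm:main}(b) and bounded convergence. So $h\le l^2M^*(l)$ by (a).

Write $\Delta=\sqrt\theta\,G-\theta/2$. Then $g^*(e^\Delta)=1\{G>u_l\}$, and \eqref{eq:Mstar} gives
\[
\E[\Delta g^*(e^\Delta)]=\sqrt\theta\,\Phi(-u_l)\{\lambda(u_l)-\sqrt\theta/2\}=0 .
\]
By (b) and Corollary~\ref{cor:speed}, some sequence has profile $g^*$ and speed $l^2M^*(l)$. Multiplying it by constants in $[0,1]$ gives every smaller speed.
\end{proof}

\section{Optimizing the speed}

\begin{proof}[\bf Proof of Corollary \ref{cor:opt}]
Keep $\Delta=\sqrt\theta\,G-\theta/2$. Let $A=1\wedge e^\Delta$, whose mean is $2\Phi(-\sqrt\theta/2)$. The MH profile satisfies \eqref{eq:zero}, so $\E[AG]=\lambda(u_l)\E A$. Since $A>0$ on $\{G<u_l\}$,
\[
\{\lambda(u_l)-u_l\}\,\E A=\E[A(G-u_l)]<\E(G-u_l)_+=\{\lambda(u_l)-u_l\}\,M^*(l).
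\]
This proves the strict inequality.

In terms of $u=u_l$, we have $l^2M^*(l)=4\varphi(u)^2/\{I\,\Phi(-u)\}$. The logarithmic derivative of this expression is $\lambda(u)-2u$. Now $\lambda'(u)=1-\mathrm{Var}(G\mid G>u)<1$, so $\lambda(u)-2u$ decreases strictly from $+\infty$ to $-\infty$. Its unique zero $u^*$ is the maximizer, and $l^*\sqrt I=2\lambda(u^*)=4u^*$. Numerically, $u^*\approx0.6120$, $\varphi(u^*)\approx0.3308$ and $\Phi(-u^*)\approx0.2703$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}

We use random partitions by balls, as in \cite{charikar1998}; see also \cite{kindler2008}. In this appendix $|\cdot|$ is the usual Euclidean norm. Take a unit rate Poisson process on $\R^d\times(0,\infty)$, and read the last coordinate as time. Assign each $x\in\R^d$ to the earliest point located in the ball $B_x$ with centre $x$ and radius $\sqrt d/2$. Almost surely this partitions $\R^d$ into countably many Borel cells of diameter at most $\sqrt d$. The rule
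\[
\alpha_d(x,y)=\alpha_{\rm MH}(x,y)\,1\{x\text{ and }y\text{ lie in the same cell}\}
\]
satisfies detailed balance. The probability that $x$ and $y$ share a cell is
\[
\frac{\mathrm{vol}(B_x\cap B_y)}{\mathrm{vol}(B_x\cup B_y)}\ge\frac{\mathrm{vol}(B_x\cap B_y)}{2\,\mathrm{vol}(B_0)}=\P(\xi_1>|x-y|/2),
\]
where $\xi$ is uniform on $B_0$. We have $\xi_1\Rightarrow N(0,1/4)$, and $|Y-X|\to l$ in probability. The average of $\bar a_d$ over partitions therefore has lower limit at least $a_0=2\Phi(-l/2)\Phi(-l)>0$. For each $d$, fix a partition that does at least as well as the average.

The chain never leaves its initial cell, so $d^{-1}|X_n-X_0|^2\le1$ for all $n$. Hence, for bounded continuous $\chi\ge0$,
\[
\E\big[\chi(T^d_t)(U^{d,\iota}_t-U^{d,\iota}_0)^2\big]\le\E\chi(T^d_t).
\]
Suppose that $(T,L\circ T)$ is a limit point, with $L$ independent of $T$. Here $L$ is an Ornstein--Uhlenbeck process, and $\E(L_r-L_0)^2=2(1-e^{-r/2})$. Fatou's lemma gives
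\[
\E\big[\chi(T_t)\,2(1-e^{-T_t/2})\big]\le\E\chi(T_t)
\]
for all such $\chi$. So $T_t\le2\log2$ almost surely, for every $t$. For large $t$ this contradicts $\E T_t\ge l^2a_0t$. \qed

\begin{thebibliography}{}

\bibitem[Agrawal et~al., 2023]{agrawal2023}
Agrawal, S., Vats, D., {\L}atuszy\'nski, K., and Roberts, G.~O. (2023).
Optimal scaling of MCMC beyond Metropolis.
{\em Advances in Applied Probability}, 55:492--509. arXiv:2104.02020.

\bibitem[Banterle et~al., 2019]{banterle2019}
Banterle, M., Grazian, C., Lee, A., and Robert, C.~P. (2019).
Accelerating Metropolis-Hastings algorithms by delayed acceptance.
{\em Foundations of Data Science}, 1:103--128.

\bibitem[B\'edard et~al., 2012]{bedard2012}
B\'edard, M., Douc, R., and Moulines, E. (2012).
Scaling analysis of multiple-try MCMC methods.
{\em Stochastic Processes and their Applications}, 122:758--786.

\bibitem[B\'edard et~al., 2014]{bedard2014}
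B\'edard, M., Douc, R., and Moulines, E. (2014).
Scaling analysis of delayed rejection MCMC methods.
{\em Methodology and Computing in Applied Probability}, 16:811--838.

\bibitem[Beyer, 2001]{beyer2001}
Beyer, H.-G. (2001). {\em The Theory of Evolution Strategies}. Springer.

\bibitem[Bierkens, 2016]{bierkens2016}
Bierkens, J. (2016). Non-reversible Metropolis-Hastings.
{\em Statistics and Computing}, 26:1213--1228.

\bibitem[Charikar et~al., 1998]{charikar1998}
Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. (1998).
Approximating a finite metric by a small number of tree metrics.
In {\em 39th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Dobson et~al., 2026]{dobson2026}
Dobson, P., Sanz-Serna, J.~M., and Zygalakis, K.~C. (2026).
Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

\bibitem[Durmus et~al., 2017]{durmus2017}
Durmus, A., Le~Corff, S., Moulines, E., and Roberts, G.~O. (2017).
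Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability.
{\em Journal of Applied Probability}, 54:1233--1260.

\bibitem[Greenshtein and Ritov, 2009]{greenshtein2009}
Greenshtein, E. and Ritov, Y. (2009).
Asymptotic efficiency of simple decisions for the compound decision problem.
In {\em Optimality: The Third Erich L. Lehmann Symposium}. IMS. arXiv:0802.1319.

\bibitem[Hannan and Robbins, 1955]{hannan1955}
Hannan, J.~F. and Robbins, H. (1955).
Asymptotic solutions of the compound decision problem for two completely specified distributions.
{\em Annals of Mathematical Statistics}, 26:37--51.

\bibitem[Kalpazidou, 2006]{kalpazidou2006}
Kalpazidou, S.~L. (2006). {\em Cycle Representations of Markov Processes}. Springer, 2nd edition.

\bibitem[Karatzas and Shreve, 1991]{karatzas1991}
Karatzas, I. and Shreve, S.~E. (1991). {\em Brownian Motion and Stochastic Calculus}. Springer, 2nd edition.

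\bibitem[Kindler et~al., 2008]{kindler2008}
Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. (2008).
Spherical cubes and rounding in high dimensions.
In {\em 49th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Kipnis et~al., 1989]{kipnis1989}
Kipnis, C., Olla, S., and Varadhan, S.~R.~S. (1989).
Hydrodynamics and large deviation for simple exclusion processes.
{\em Communications on Pure and Applied Mathematics}, 42:115--137.

\bibitem[Mira, 2001]{mira2001}
Mira, A. (2001). On Metropolis-Hastings algorithms with delayed rejection. {\em Metron}, 59:231--241.

\bibitem[Peskun, 1973]{peskun1973}
Peskun, P.~H. (1973). Optimum Monte-Carlo sampling using Markov chains. {\em Biometrika}, 60:607--612.

\bibitem[Petrov, 1975]{petrov1975}
Petrov, V.~V. (1975). {\em Sums of Independent Random Variables}. Springer.

\bibitem[Quastel, 1992]{quastel1992}
Quastel, J. (1992). Diffusion of color in the simple exclusion process.
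{\em Communications on Pure and Applied Mathematics}, 45:623--679.

\bibitem[Rechenberg, 1973]{rechenberg1973}
Rechenberg, I. (1973). {\em Evolutionsstrategie}. Frommann-Holzboog.

\bibitem[Rezakhanlou, 1994]{rezakhanlou1994}
Rezakhanlou, F. (1994). Propagation of chaos for symmetric simple exclusions.
{\em Communications on Pure and Applied Mathematics}, 47:943--957.

\bibitem[Roberts et~al., 1997]{roberts1997}
Roberts, G.~O., Gelman, A., and Gilks, W.~R. (1997).
Weak convergence and optimal scaling of random walk Metropolis algorithms.
{\em Annals of Applied Probability}, 7:110--120.

\bibitem[Sherlock et~al., 2021]{sherlock2021}
Sherlock, C., Thiery, A.~H., and Golightly, A. (2021).
Efficiency of delayed-acceptance random walk Metropolis algorithms.
{\em Annals of Statistics}, 49:2972--2990.

\bibitem[Sherlock et~al., 2015]{sherlock2015}
Sherlock, C., Thiery, A.~H., Roberts, G.~O., and Rosenthal, J.~S. (2015).
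On the efficiency of pseudo-marginal random walk Metropolis algorithms.
{\em Annals of Statistics}, 43:238--275.

\bibitem[Suwa and Todo, 2010]{suwa2010}
Suwa, H. and Todo, S. (2010). Markov chain Monte Carlo method without detailed balance.
{\em Physical Review Letters}, 105:120603.

\bibitem[Sznitman, 1991]{sznitman1991}
Sznitman, A.-S. (1991). Topics in propagation of chaos.
In {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464. Springer.

\bibitem[Tierney, 1998]{tierney1998}
Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces.
{\em Annals of Applied Probability}, 8:1--9.

\bibitem[van~der Vaart, 1998]{vaart1998}
van~der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vats et~al., 2022]{vats2022}
Vats, D., Gon\c{c}alves, F.~B., {\L}atuszy\'nski, K., and Roberts, G.~O. (2022).
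Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors.
{\em Biometrika}, 109:369--385.

\bibitem[Vogrinc and Kendall, 2021]{vogrinc2021}
Vogrinc, J. and Kendall, W.~S. (2021).
Counterexamples for optimal scaling of Metropolis-Hastings chains with rough target densities.
{\em Annals of Applied Probability}, 31:972--1019.

\bibitem[Wang and Wang, 2011]{wang2011}
Wang, B. and Wang, R. (2011).
The complete mixability and convex minimization problems with monotone marginal densities.
{\em Journal of Multivariate Analysis}, 102:1344--1360.

\bibitem[Yang et~al., 2020]{yang2020}
Yang, J., Roberts, G.~O., and Rosenthal, J.~S. (2020).
Optimal scaling of random-walk Metropolis algorithms on general target distributions.
{\em Stochastic Processes and their Applications}, 130:6094--6132.

\bibitem[Zanella et~al., 2017]{zanella2017}
Zanella, G., B\'edard, M., and Kendall, W.~S. (2017).
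A Dirichlet form approach to MCMC optimal scaling.
{\em Stochastic Processes and their Applications}, 127:4053--4082.

\end{thebibliography}

\end{document}
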